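# Exact Sampling of Directed Acyclic Graphs from Modular Distributions in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A modular distribution over the directed acyclic graphs (DAGs) on $n$ nodes is specified by $2^{n-1}n$ weights, one for each node and parent set. We give an exact sampler whose preprocessing is deterministic and takes $O(2^n n\log n)$ time on a word RAM. Each sample then takes $2^{O(n^{3/4}\log^{5/4}n)}$ expected time, so $2^{n-o(n)}$ independent samples cost no more than the preprocessing. The total time is optimal up to the factor $\log n$, and up to a constant factor when a machine word has $\Omega(n\log n)$ bits. Earlier exact samplers need $O(3^nn^2)$ time or $O(2.829^n)$ expected time for the first sample. Our main tool is a dynamic program with $O(2^nn)$ states that represents every DAG of positive weight at least once and at most $2^{o(n)}$ times.

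## 1 INTRODUCTION

Suppose that each node $i$ of an $n$-element set $V$ assigns a nonnegative weight $w_i(P)$ to each possible parent set $P$. A directed acyclic graph (DAG) $G$ on $V$, with parent sets $G_i$, then has the *modular* weight $w(G)=\prod_i w_i(G_i)$. We ask how fast one can draw a DAG with probability exactly proportional to its weight.

Under the usual priors, the posterior distribution of a Bayesian network structure has this form. Independent exact samples therefore give estimates, with guaranteed accuracy, of the posterior probability of any structural feature.

Talvitie, Vuoksenmaa, and Koivisto (2019) gave an exact sampler with $O(3^nn^2)$ preprocessing time and $O(2^nn)$ time per sample, building on the inclusion–exclusion recurrences of Tian and He (2009). Koivisto and Röyskö (2020) then computed the normalizing constant with $O(2.985^n)$ arithmetic operations. The fastest published sampler we know of is due to Harviainen and Koivisto (2024). It combines the outputs of two smaller sampling problems, applies a rejection step, and runs in $O(2.829^n)$ expected time, with later samples being cheaper.

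The problem is easier for *order-modular* distributions, which count a DAG once for each of its topological orders. Dynamic programming over node subsets handles these with $O(2^nn^2)$ arithmetic operations (Koivisto and Sood, 2004; He et al., 2016; Niinimäki et al., 2016). However, a DAG can have $n!$ topological orders, so removing this bias by rejection can be very slow.

In this paper, we show that modular distributions can be sampled exactly after $O(2^nn\log n)$ preprocessing time. This is within a factor $O(\log n)$ of the time needed to read the input. The expected time per sample is subexponential in $n$.

Our sampler removes nodes from the sink end of the DAG. Node sets whose size is far from $n/2$ are rare, and at those sets we can afford to remove a large block of nodes in one step. We choose the blocks so that each is identified by only $O(\log n)$ bits once the DAG is known. Near size $n/2$ we remove one node at a time. The main difficulty is that the information identifying the blocks must be carried through these middle sizes, where nearly all node sets lie. We show that, for every DAG, either remembering a single node suffices or the removals can be routed through a small fixed family of sets.

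Several ingredients come from earlier work. Inside a block we use root-layerings, following Kuipers and Moffa (2015, 2017) and Talvitie et al. (2019). Like Harviainen and Koivisto (2024), we finish with a rejection step; ours is the canonical-representative test of Karp et al. (1989). Cygan et al. (2014), among others, use the structure of a partial order to keep a dynamic program away from most subsets. The numerical tools are credited where they are used.

Section 2 states the results and outlines the algorithm. Sections 3 and 4 prove the upper and the lower bound. Section 5 discusses practical limitations.

## 2 OVERVIEW

We first fix the problem and the machine model, both taken from Talvitie et al. (2019).

### 2.1 PROBLEM

DAG SAMPLING
**Input:** A set $V$ of $n$ nodes and a nonnegative integer $w_i(P)$ for every $i\in V$ and $P\subseteq V\setminus\{i\}$.
**Output:** A DAG on $V$, equal to $G$ with probability $w(G)/Z$, where $Z$ is the total weight of all DAGs on $V$.

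We assume that $Z>0$ and that the weights are plain integers, with no exponent part. The *preprocessing* time is paid once and the *sampling* time is paid per draw. The draws must be mutually independent.

### 2.2 MODEL OF COMPUTATION

We use the word RAM (Hagerup, 1998). A word has $B$ bits and can hold any input weight and any index to the input, so $B=\Omega(n)$. Arithmetic, comparisons, bitwise Boolean operations, and shifts on $O(B)$-bit integers take constant time, as do indexing and drawing a random word. We also count finding the leading bit of a word as a constant-time operation (Fredman and Willard, 1993).

Rationals whose numerators and denominators occupy $n^{O(1)}$ words can be handled exactly in $n^{O(1)}$ time. An event with such a probability can be simulated in $n^{O(1)}$ expected time, by drawing a uniform integer below the denominator by rejection. Throughout, "polynomial" means polynomial in $n$.

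### 2.3 RESULTS

**Theorem 1.** DAG SAMPLING *admits an algorithm with deterministic preprocessing in time $O(2^nn\log n)$ and with expected sampling time $2^{O(n^{3/4}\log^{5/4}n)}$. If $B=\Omega(n\log n)$, the preprocessing time is $O(2^nn)$.*

Both bounds improve on Theorem 1 of Talvitie et al. (2019), although our sampling time is bounded only in expectation. Adding the two costs gives the following.

**Corollary 2.** *One can draw $2^{n-o(n)}$ independent exact samples in total expected time $O(2^nn\log n)$, preprocessing included. The bound is $O(2^nn)$ if $B=\Omega(n\log n)$.*

An elementary argument shows that even one sample cannot be drawn much faster.

**Proposition 3.** *Every algorithm for* DAG SAMPLING *needs $\Omega(2^nn)$ expected time, preprocessing included, to produce its first sample on some input with weights in $\{0,1\}$.*

### 2.4 OUTLINE

We will define *peelings*, which are sequences of moves that remove all nodes from $V$. A peeling restricts the parent set of each node separately, so the parent sets can be drawn independently once the peeling is fixed. Every DAG of positive weight will fit at least one peeling and at most $2^{o(n)}$ of them, and one of these is declared canonical.

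**Step 1 (Preprocess)** For each state of the peeling process, compute an upper bound on the total weight of the ways to finish.

**Step 2 (Sample peeling)** Draw a peeling by a random walk guided by these bounds.

**Step 3 (Sample DAG)** Draw the parent sets, subject to the peeling.

**Step 4 (Test)** Output the DAG if the peeling is its canonical one. Otherwise, or if a draw failed, return to Step 2.

Step 1 mostly works with short numbers, rounded upward and packed many to a word. The rounding affects the number of trials but not the output distribution.

### 2.5 NOTATION

Write $[q]=\{1,\dots,q\}$ and take $V=[n]$. A *root* is a node without parents and a *sink* is a node without children. A set $S$ is *ancestral* in $G$ if $G_i\subseteq S$ for all $i\in S$. For $Y\subseteq S$, let $D_S(Y)$ be the set of nodes reachable from $Y$ in the induced subgraph $G[S]$, including $Y$ itself. We abbreviate $D_S(\{y\})$ to $D_S(y)$.

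A *layering* $R_{1:l}$ of a set is an ordered partition into nonempty parts $R_1,\dots,R_l$. The *root-layering* of a DAG puts a node in $R_k$ if the longest path ending at that node has $k$ nodes. It is the unique layering in which every node of $R_k$ has all its parents in earlier layers and, if $k\ge2$, some parent in $R_{k-1}$ (Talvitie et al., 2019, Lemma 3). No directed path joins two nodes of the same layer.

Put $w_i(P)=0$ when $i\in P$. For $R\subseteq T\subseteq V$, define
$$
\mathcal C(R,T)=\{P\subseteq T: R=\emptyset\text{ or }P\cap R\ne\emptyset\},\qquad
\hat w_i(R,T)=\sum_{P\in\mathcal C(R,T)}w_i(P),
$$
and write $\hat w_i(T)=\hat w_i(\emptyset,T)$. If $R\neq\emptyset$, then $\hat w_i(R,T)=\hat w_i(T)-\hat w_i(T\setminus R)$.

We use Hoeffding's (1963) inequality in the following form. If $H$ is binomial with parameters $k$ and $p$, and $d\ge 0$, then each of the events $H\ge kp+d$ and $H\le kp-d$ has probability at most $\exp(-2d^2/k)$.

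## 3 PROOF OF THEOREM 1

We may assume that $n$ is even and that every DAG of positive weight has exactly one root. To arrange this, add a node $v$ whose only parent set of nonzero weight is $\emptyset$, with weight 1. For each old node $i$ and old parent set $P$, move the weight $w_i(P)$ to $P\cup\{v\}$. This gives a weight-preserving bijection between the old and the new DAGs of positive weight. Doing it once or twice makes $n$ even, takes $O(2^nn)$ time, and does not affect the claimed bounds.

We also assume that $n$ exceeds a sufficiently large absolute constant, since smaller instances can be solved by listing all DAGs. Set
$$
s=\big\lceil (n/\ln n)^{1/4}\big\rceil,\qquad t=\big\lceil\sqrt{3n\ln n}\,\big\rceil,\qquad L=16st,\qquad N=\lceil 2L+s+4n/s\rceil .
$$
Then $N=O(n^{3/4}\log^{1/4}n)$ and $n/2-L>s$.

Call a set $S\subseteq V$ *central* if $n/2-L<|S|\le n/2+L$, *small* if $|S|\le s$, and *outer* otherwise. Call it *balanced* if
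$$
\big|\,|S\cap[q]|-q/2\,\big|<t\qquad\text{for all } q\in[n].
$$
Taking $q=n$ shows that balanced sets are central. Hoeffding's inequality for a uniformly random set, with a union bound over $q$ in the first case, gives
$$
\#\{\text{unbalanced sets}\}\le 2^{n+1}n^{-5},\qquad
\#\{\text{noncentral sets}\}\le 2^{n+1}n^{-s^2}. \tag{1}
$$

### 3.1 PEELINGS

A *state* is a triple $(S,x,j)$ with $S\subseteq V$ and $x,j\in\{0,\dots,n\}$, such that $j=n$ whenever $S$ is balanced. Here $S$ is the set of remaining nodes and $x$ is the *pivot*. Informally, we remove the children of the pivot in increasing order, each together with its descendants, and $j$ records our progress. The initial state is $(V,0,0)$, and a state is *terminal* if $S=\emptyset$.

There are three kinds of *moves* from a nonterminal state $(S,x,j)$. A move is allowed only if its target is a state. It issues a *constraint*, of the form $\mathcal C(R,T)$, to each node that it removes.

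**Reset.** This is allowed if $S$ is outer and $x\notin S$. Choose $x'\in S$ and go to $(S,x',0)$.

**Block.** This is allowed if $S$ is outer and $x\in S$. Choose

- an integer $j'$ with $j<j'\le n$;
- a set $U\subseteq S\setminus\{x\}$ with $|U|\le2s$, where we also require $|U|\ge s$ unless both $j>0$ and $j'=n$;
- if $U\ne\emptyset$, a layering $R_{1:l}$ of $U$ with $R_1\subseteq\{j+1,\dots,j'\}$.

Go to $(S\setminus U,x,j')$. Put $R_0=\{x\}$ and $T_k=(S\setminus U)\cup R_1\cup\dots\cup R_{k-1}$. A node $i\in R_k$ receives the constraint
$$
\mathcal C(R_{k-1},T_k)\ \text{ if } i>j,\qquad\qquad \mathcal C(R_{k-1},T_k\setminus\{x\})\ \text{ if } i\le j. \tag{2}
$$

**Single.** Choose $i\in S$ and $j'\in\{j,n\}$. If $S$ is outer, we require that $i=x$ and $j=n$. Go to $(S\setminus\{i\},x,j')$. Node $i$ receives the constraint $\mathcal C(\emptyset,S\setminus\{i\})$.

Every constraint $\mathcal C(R,T)$ issued to a node $i$ has $R\subseteq T\subseteq V\setminus\{i\}$. For the second case of (2), note that it arises only when $k\ge2$.

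**Definition 1.** A *peeling* is a sequence of moves from the initial state to a terminal state. A digraph $G$ on $V$ *fits* the peeling if each $G_i$ belongs to the constraint issued to $i$.

If $G$ fits a peeling, then each parent of a node is removed by a later move or lies in an earlier layer of the same block. Hence $G$ is acyclic, and every set $S$ visited by the peeling is ancestral in $G$.

**Lemma 4.** *A peeling has at most $N$ moves.*

*Proof.* At most $n/s$ block moves have $|U|\ge s$. A reset leads to an outer set with $x\in S$ and $j=0$, so the next move is such a block move. Thus there are at most $n/s$ resets.

The first move is a reset. Between a reset and the next one (or the end), $x$ is fixed and $j$ does not decrease. This stretch contains at most one block move with $|U|<s$, because such a move sets $j=n$. It also contains at most one single move from an outer set, because such a move removes $x$. Finally, the whole peeling has at most $2L+s$ single moves from central or small sets. The total is at most $4n/s+2L+s$. ∎

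**Lemma 5.** *A digraph $G$ fits at most $(4n+1)^N$ peelings.*

*Proof.* Define the *record* of a peeling by listing the kind of each move, together with $x'$ for a reset, $j'$ for a block move, and $i$ and the truth value of $j'=n$ for a single move. Each entry has at most $4n$ possible values, so there are at most $(4n+1)^N$ records. We show that $G$ and the record determine a peeling that $G$ fits.

The record determines the set $M$ of all nodes removed by single moves. Suppose, inductively, that the current state $(S,x,j)$ is determined. If the next move is a reset or a single move, the record specifies it. If it is a block move, the record gives $j'$, and we claim that
$$
U=D_S(K),\qquad\text{where } K=\{i\in S\setminus M: i\le j',\ x\in G_i\}.
$$

By (2), we have $R_1\subseteq K$, and each node of a later layer has a parent in the preceding layer. Thus $U\subseteq D_S(K)$.

For the converse, suppose that some $i\in K$ is not in $U$. As $i\notin M$, it is removed by a later block move, say from $(S'',x'',j'')$. Since $x\in G_i\subseteq S''$, the node $x$ is still present, so no reset has occurred in between. Hence $x''=x$ and $j''\ge j'\ge i$. But then (2) excludes $x$ from $G_i$, a contradiction. So $K\subseteq U$, and since $S\setminus U$ is ancestral, $D_S(K)\subseteq U$.

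This determines $U$. By (2), its layering is the root-layering of $G[U]$, so the move is determined. ∎

### 3.2 CANONICAL PEELINGS

We next construct a peeling for a given DAG. The obstacle is that a state with a balanced set cannot remember a value $j<n$. The following lemma lets us avoid balanced sets whenever that value is needed.

**Lemma 6.** *Let $G$ be a DAG and let $S\subseteq V$ have size $n/2+d$, where $L-2s<d\le L$. Let $X\subseteq S$ have size $d+L$, and suppose that $D_S(y)\subseteq X$ and $|D_S(y)|\le s$ for all $y\in X$. Then the nodes of $X$ can be removed from $S$ one at a time so that each is a sink when it is removed and every set encountered is unbalanced. Such an order can be found in polynomial time.*

*Proof.* There are at most $s|X|$ pairs $(y,z)$ with $y\in X$ and $z\in D_S(y)$. Call $z\in X$ *light* if it lies in $D_S(y)$ for at most $2s$ nodes $y\in X$. At least $|X|/2\ge8st$ nodes are light. A path in $G[X]$ has at most $s$ nodes, so the root-layering of $G[X]$ has at most $s$ layers. Choose a set $Y$ of $8t$ light nodes from one layer.

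Let $X_1=D_S(Y)\setminus Y$, and let $X_2=\{y\in X:D_S(y)\cap Y=\emptyset\}$. Both sets are closed under taking children in $G[S]$. As no path joins two nodes of $Y$, we have $X_1\subseteq X_2$. Moreover,
$$
|X_1|\le8t(s-1)\le d-4t,\qquad |X_2|\ge|X|-2s|Y|=d .
$$
A nonempty set that is closed under taking children contains a sink. We can therefore remove all of $X_1$ and then further nodes of $X_2$, always removing a sink, until $d-4t$ nodes are gone. Now $n/2+4t$ nodes remain, and all nodes of $Y$ are sinks among them.

Let $q$ be the $4t$-th smallest element of $Y$. Removing either the $4t$ smallest or the $4t$ largest elements of $Y$ leaves a set of size $n/2$. The intersections of these two sets with $[q]$ differ in size by $4t$. So one of them, say $S^*$, satisfies
$$
\big|\,|S^*\cap[q]|-q/2\,\big|\ge2t .
$$
Proceed to $S^*$, and then remove the rest of $X$, sinks first.

A set that is fewer than $t$ removals away from $S^*$, in either direction, violates the balance condition at $q$. Every other set encountered violates it at $n$. All these choices take polynomial time. ∎

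**Lemma 7.** *Given a DAG $G$ with exactly one root, we can deterministically compute in polynomial time a peeling $\Pi(G)$ that $G$ fits.*

*Proof.* We choose the moves in order, breaking ties by a fixed rule and keeping $S$ ancestral. At outer sets, and on first reaching a central set, we maintain the following whenever $x\in S$:

- (a) no child of $x$ in $S$ belongs to $[j]$;
- (b) $|D_S(y)|\le s$ for every $y\in D_S(x)\setminus\{x\}$.

For fixed $x$ and $j$, removing nodes preserves both properties. A move from an outer or small set leads to a set of size at most $n/2-L$ or greater than $n/2+L-2s\ge n/2+t$. Such a set is unbalanced, so the target of the move is always a state.

*Outer set, $x\notin S$.* Since $S$ is ancestral, it contains the root of $G$, from which all $|S|>s$ nodes of $G[S]$ are reachable. Among the nodes $x'$ with $|D_S(x')|>s$, choose one that minimizes $|D_S(x')|$, and reset to it. Property (a) is vacuous for $j=0$. Property (b) follows from minimality, as $D_S(y)\subsetneq D_S(x')$ for each proper descendant $y$ of $x'$.

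*Outer set, $x\in S$, $j<n$.* For $j\le q\le n$, let
$$
U_q=D_S\big(\{i\in S: i\le q,\ x\in G_i\}\big).
$$
By (a), $U_j$ is empty, and by (b), $|U_{q+1}|\le|U_q|+s$. Let $j'$ be the least $q>j$ with $|U_q|\ge s$, or $n$ if there is none. Put $U=U_{j'}$. Then $|U|\le2s$ and $x\notin U$. If $j=0$, the previous move was a reset, so $U_n=D_S(x)\setminus\{x\}$ has at least $s$ nodes. The size requirements of a block move are therefore met.

Make the block move with the root-layering of $G[U]$. Each root of $G[U]$ is a child of $x$ in $[j']$ and, by (a), exceeds $j$. The constraints (2) hold by (a), the characterization of root-layerings, and the fact that $S$ is ancestral. The set $S\setminus U$ is ancestral and satisfies (a) with $j'$.

*Outer set, $x\in S$, $j=n$.* By (a), the pivot is a sink of $G[S]$. Remove it by a single move.

*Central sets.* A move removes at most $2s$ nodes, so the first central set $S$ has size $n/2+d$ with $L-2s<d\le L$. We make $d+L$ single moves, which lead to an outer set of size $n/2-L$. Let $X_0=D_S(x)\setminus\{x\}$ if $x\in S$, and $X_0=\emptyset$ otherwise.

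If $|X_0|\le d+L$, remove sinks, starting with the nodes of $X_0$, and use $j'=n$ in every move. All targets are then states. At the end, if $x$ is still present, it has no children left, so (a) holds with $j=n$.

If $|X_0|>d+L$, let $X$ consist of the last $d+L$ nodes in a topological order of $G[X_0]$. By (b), Lemma 6 applies. Remove $X$ in the order it provides, using $j'=j$ in every move. All the sets are unbalanced, so all targets are states. Properties (a) and (b) persist.

*Small sets.* Remove sinks by single moves until no node remains. ∎

We call $\Pi(G)$ the *canonical peeling* of $G$.

### 3.3 PRECOMPUTATION

Let $\epsilon=n^{-2}$ and $\lambda=1+(n\log n)/B$. We will bound the preprocessing time by $O(2^nn\lambda)$. This gives both bounds of Theorem 1, because $\lambda=O(\log n)$ always and $\lambda=O(1)$ when $B=\Omega(n\log n)$.

A *packed vector* holds up to $n+1$ integers of magnitude $B^{O(1)}$, in fields of $O(\log B)$ bits. It occupies $O(1+(n\log B)/B)=O(\lambda)$ words; to see the last equality, consider the cases $B\le n^2$ and $B>n^2$.

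By standard word-level techniques (see Hagerup, 1998), entrywise addition, subtraction, comparison, selection, and shifting by a common amount take $O(1)$ time per word. For instance, set a spare top bit in each field of one operand and subtract the other operand. The bit survives exactly where the first entry is at least the second, and a shift and a subtraction turn these bits into a selection mask. One multiplication copies a scalar into all fields of a word.

We first approximate the sums $\hat w_i(T)$ by running the algorithm of Yates (1937) for all $i$ at once.

**Proposition 8.** *In $O(2^nn\lambda)$ time we can compute integers $a_i(T)$, for all $i\in V$ and $T\subseteq V$, such that*
$$
\hat w_i(T)\le a_i(T)\le(1+\epsilon)\,\hat w_i(T). \tag{3}
$$
*Afterwards, $\lceil\log_2a_i(T)\rceil$ is available in constant time. If $a_i(T)>0$, a procedure with polynomial expected time returns each $P\subseteq T$ with probability exactly $w_i(P)/a_i(T)$, and otherwise fails.*

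*Proof.* Let $b$ be the power of two with $8n^3\le b<16n^3$. We represent a number $mb^e$ by the integer pair $(m,e)$, where $0\le m<b^2$, $e\ge0$, and $m\ge b$ if $e>0$. An input weight can be rounded up to this form in constant time, and it grows by a factor of at most $1+1/b$.

For $e\ge e'$, define $(m,e)\oplus(m',e')$ as follows. Put
$$
m''=m+\big\lceil m'/b^{\min\{e-e',\,2\}}\big\rceil .
$$
The result is $(m'',e)$ if $m''<b^2$, and $(\lceil m''/b\rceil,e+1)$ otherwise. Since $m'<b^2$, capping the exponent at 2 does not change the first ceiling. Whenever a ceiling rounds, it adds less than 1 to a mantissa of at least $b$. Thus the result lies between the true sum and $(1+1/b)^2$ times the true sum. The operation consists of a constant number of additions, comparisons, selections, and fixed shifts. It can therefore be applied entrywise to packed vectors in $O(\lambda)$ time.

Let $a_i^0(T)$ be the rounded value of $w_i(T)$. For $q=1,\dots,n$, let
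$$
a_i^q(T)=\begin{cases}a_i^{q-1}(T)\oplus a_i^{q-1}(T\setminus\{q\})&\text{if } q\in T,\\ a_i^{q-1}(T)&\text{otherwise,}\end{cases}
$$
and put $a_i=a_i^n$. Without rounding, this recurrence computes $\hat w_i$. So (3) follows from $(1+1/b)^{2n+1}\le1+\epsilon$. All exponents are $O(B)$, so we can pack over the index $i$ and spend $O(\lambda)$ time on each pair $(q,T)$. We keep all the intermediate tables.

To draw a parent set, start at $(n,T)$. From $(q,T')$ with $q\ge1$, go to $(q-1,T'')$ with probability $a_i^{q-1}(T'')/a_i^q(T')$, for each of the one or two sets $T''$ occurring in the recurrence. At $(0,P)$, return $P$ with probability $w_i(P)/a_i^0(P)$. At each step, fail with the remaining probability, which is nonnegative because we rounded upward. Each $P\subseteq T$ is reached along a unique route, and the probabilities on that route telescope to $w_i(P)/a_i(T)$. ∎

For a constraint $\mathcal C(R,T)$ on node $i$, we use the weight
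$$
u_i(R,T)=\begin{cases}a_i(T)&\text{if } R=\emptyset,\\ (1+2\epsilon)\,a_i(T)-a_i(T\setminus R)&\text{otherwise.}\end{cases}
$$
By (3), $a_i(T\setminus R)\le\hat w_i(T\setminus R)+\epsilon a_i(T)$, and hence
$$
u_i(R,T)\ge\hat w_i(R,T)+\epsilon\,a_i(T)\qquad\text{if } R\ne\emptyset. \tag{4}
$$
Using also $(1+2\epsilon)(1+\epsilon)\le1+4\epsilon$, we get for every $R\subseteq T$ that
$$
\hat w_i(R,T)\le u_i(R,T)\le\hat w_i(R,T)+4\epsilon\,\hat w_i(T). \tag{5}
$$
Because of the subtraction, the relative error of $u_i(R,T)$ is unbounded. Lemma 11 will show that the additive guarantee (5) is enough.

The weight $u(\mu)$ of a move $\mu$ is the product of the weights of the constraints it issues, an empty product being 1. The weight $u(\Pi)$ of a peeling is the product of the weights of its moves.

**Proposition 9.** *In $O(2^nn\lambda)$ time we can compute numbers $F(\sigma)\ge0$ for all states $\sigma$, such that $F(\sigma)=1$ at terminal states and, at all other states,*
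$$
\Phi(\sigma)\le F(\sigma)\le8n\,\Phi(\sigma),\qquad\text{where }\ \Phi(\sigma)=\sum_{\mu:\,\sigma\to\sigma'}u(\mu)F(\sigma'). \tag{6}
$$

*Proof.* We take $F=2^h$ and store $h\in\mathbb Z\cup\{-\infty\}$, with the convention $\log_20=-\infty$. Process each set $S$ after its subsets. For a fixed $S$, first process the states with $x\in S$ by decreasing $j$, and then those with $x\notin S$. Every move then leads to a state already processed.

For a nonterminal state with a noncentral set, compute $\Phi(\sigma)$ exactly and put $h(\sigma)=\lceil\log_2\Phi(\sigma)\rceil$. A state with a central set has only single moves, and at most $2n$ of them. For such a state, put
$$
h(\sigma)=\lceil\log_2(2n)\rceil+\max_{\mu:\,\sigma\to\sigma'}\big(\lceil\log_2u(\mu)\rceil+h(\sigma')\big). \tag{7}
$$
Then $F(\sigma)$ is between $2n$ and $8n$ times the largest term of $\Phi(\sigma)$. So (6) holds in both cases.

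Each nonzero $u_i(R,T)$ lies between $\epsilon$ and $2^{O(B)}$, and each state has $n^{O(s)}$ moves. Any sequence of moves has length $O(n)$, because one of any two consecutive moves removes a node. It follows that the finite values of $h$ have magnitude $n^{O(1)}B=B^{O(1)}$. In particular, the exact computations involve numbers of $n^{O(1)}$ words.

We now bound the time. Classifying a set as balanced, central, and so on takes $O(n)$ time. For each $S$, we store the values $h(S,x,n)$, $0\le x\le n$, in one packed vector, using an offset for the sign and a flag for $-\infty$. Each unbalanced set also has a pointer to an array of its values with $j<n$. There are three classes of states.

*Noncentral sets.* Each such set takes $n^{O(s)}$ time. By (1), the total is $2^nn^{O(s)-s^2}=O(2^n)$.

*Central sets with $j<n$.* These sets are unbalanced. Each has $O(n^2)$ states, and (7) takes $O(n)$ time per state. By (1), the total is $O(2^n)$.

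*Central sets with $j=n$.* The moves from $(S,x,n)$ lead to $(S\setminus\{i\},x,n)$ for $i\in S$. Their weights $a_i(S\setminus\{i\})$ do not depend on $x$. We can therefore evaluate (7) for all $x$ together: for each $i$, add a scalar to the packed vector of $S\setminus\{i\}$ and take an entrywise maximum. This takes $O(n\lambda)$ time per set, and $O(2^nn\lambda)$ in total. ∎

*Remark 1.* Without packing, the same preprocessing takes $O(2^nn^2)$ time, which matches the operation count for order-modular distributions. Word-level parallelism is needed only for the last factor of $n/\lambda$.

### 3.4 SAMPLING

To cancel the rounding errors, we need to draw parent sets with exactly $u_i(R,T)$ as the denominator. This requires multiplying an unknown probability by a known constant, which is a Bernoulli factory problem (Keane and O'Brien, 1994; Huber, 2016). We solve it directly by a known device: an exact computation, run with tiny probability, corrects a tiny bias (see, e.g., Göbel et al., 2024).

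**Lemma 10.** *Suppose that $u_i(R,T)>0$. After the precomputation, a procedure with polynomial expected time returns each $P\in\mathcal C(R,T)$ with probability exactly $w_i(P)/u_i(R,T)$, and otherwise fails.*

*Proof.* For $R=\emptyset$ this is Proposition 8, so let $R\ne\emptyset$. Note that $a_i(T)>0$. Call a run of the procedure of Proposition 8 a *hit* if it returns a set that meets $R$. Put
$$
p=\hat w_i(R,T)/a_i(T),\qquad r=u_i(R,T)/a_i(T).
$$
A hit has probability $p$, and $r$ is known. By (4) and the definition of $u_i$, we have $p+\epsilon\le r\le2$. Thus $1/r\le n^2$ and $p/r\le1-\epsilon/2$.

We first build a coin that shows heads with probability $p/r$. Let $H$ be the number of hits in $k=n^5$ independent runs, and let $\phi=\mathbb E\min\{1,H/(kr)\}$. Since $\mathbb E\,H/(kr)=p/r$, Hoeffding's inequality gives
$$
0\le p/r-\phi\le r^{-1}\Pr(H>kr)\le n^2\exp(-2n).
$$
Therefore $\psi=\phi+2^n(p/r-\phi)$ lies in $[0,1]$ for large $n$.

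With probability $1-2^{-n}$, generate $H$ and show heads with probability $\min\{1,H/(kr)\}$. With probability $2^{-n}$, compute $p$ exactly from the input, compute $\phi$ from the binomial distribution, and show heads with probability $\psi$. The second branch takes $O(2^n)+n^{O(1)}$ expected time, so the overall expected time is polynomial. The probability of heads is $(1-2^{-n})\phi+2^{-n}\psi=p/r$.

If the coin shows tails, fail. If it shows heads, make fresh runs until a hit occurs, and return the set found. When $p=0$, the coin never shows heads. Otherwise the expected number of fresh runs is $(p/r)(1/p)\le n^2$, and $P\in\mathcal C(R,T)$ is returned with probability
$$
\frac pr\cdot\frac{w_i(P)}{\hat w_i(R,T)}=\frac{w_i(P)}{u_i(R,T)}. \qquad ∎
$$

Write $F_0$ for the value of $F$ at the initial state. Unrolling (6) and using Lemma 4 gives
$$
\sum_\Pi u(\Pi)\le F_0\le(8n)^N\sum_\Pi u(\Pi), \tag{8}
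$$
where the sums run over all peelings. By Lemma 7 and (5), $u(\Pi(G))\ge w(G)$ for every DAG $G$ of positive weight. In particular, $F_0>0$.

A *trial* proceeds as follows.

1. Start at the initial state. At a nonterminal state $\sigma$, take the move $\mu:\sigma\to\sigma'$ with probability $u(\mu)F(\sigma')/F(\sigma)$. By (6), these probabilities sum to at most 1; fail with the remaining probability. Let $\Pi$ be the resulting peeling.
2. For each node $i$ independently, draw $G_i$ from its constraint by Lemma 10. Fail if any draw fails.
3. Output $G$ if $\Pi=\Pi(G)$, and fail otherwise.

A graph that reaches the last step fits $\Pi$ and has positive weight. It is thus a DAG with one root, and $\Pi(G)$ is defined.

The probabilities in the first step telescope, so a peeling $\Pi$ is drawn with probability $u(\Pi)/F_0$. Hence a trial outputs a given DAG $G$ of positive weight with probability
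$$
\frac{u(\Pi(G))}{F_0}\cdot\frac{w(G)}{u(\Pi(G))}=\frac{w(G)}{F_0}. \tag{9}
$$
Repeating trials until one succeeds therefore yields $G$ with probability exactly $w(G)/Z$. The tables are deterministic and never modified, so successive samples are independent.

By (9), the expected number of trials is $F_0/Z$. To bound it, we charge each rounding error to one added edge.

**Lemma 11.** $F_0/Z\le\exp(8)\,\big(8n(4n+1)\big)^N$.

*Proof.* Let $E$ range over the subsets of $V$ with at most one element. Put $\theta(\emptyset)=1+4\epsilon$ and $\theta(\{v\})=4\epsilon$, so that $\sum_E\theta(E)\le1+8/n$. We claim that for $R\subseteq T$,
$$
u_i(R,T)\le\sum_{P\subseteq V}\ \sum_E w_i(P)\,\theta(E)\,\mathbf 1\{P\cup E\in\mathcal C(R,T)\}. \tag{10}
$$
Compare the coefficients of $w_i(P)$, for $P\subseteq T$, with those in the upper bound of (5). If $P\in\mathcal C(R,T)$, the coefficient there is $1+4\epsilon$, which the term $E=\emptyset$ supplies. Otherwise the coefficient is $4\epsilon$ and $R$ is nonempty, so the term $E=\{v\}$ supplies it for any $v\in R$. This proves (10).

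Multiply (10) over the $n$ constraints of a peeling, and sum over the peelings. Writing $G^+$ for the digraph with parent sets $G_i\cup E_i$, we get
$$
\sum_\Pi u(\Pi)\le\sum_G\ \sum_{E_1,\dots,E_n}w(G)\Big(\prod_{i\in V}\theta(E_i)\Big)\,\#\{\Pi: G^+\text{ fits }\Pi\},
$$
where $G$ ranges over all digraphs on $V$. If $G$ has a cycle, then so does $G^+$, and the last factor is zero. Otherwise that factor is at most $(4n+1)^N$ by Lemma 5. The sum is therefore at most $Z(1+8/n)^n(4n+1)^N$, and (8) completes the proof. ∎

A trial visits $O(n)$ states and enumerates $n^{O(s)}$ moves at each. Its other steps take polynomial expected time, by Lemmas 7 and 10. By Wald's identity and Lemma 11, the expected time per sample is
$$
n^{O(s)}\cdot n^{O(N)}=2^{O(n^{3/4}\log^{5/4}n)} .
$$
Together with Propositions 8 and 9, this proves Theorem 1.

*Remark 2.* A trial succeeds with probability $Z/F_0\ge2^{-o(n)}$, and $F_0$ is known. By Chebyshev's inequality, $2^{0.99n}$ trials estimate $Z$ to within relative error $2^{-0.49n}$, except with probability $2^{-\Omega(n)}$. Their expected cost is dominated by the preprocessing bound.

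## 4 PROOF OF PROPOSITION 3

Consider the input in which $w_i(\emptyset)=1$ for all $i$ and all other weights are zero. On this input, an exact sampler outputs the empty DAG with probability 1.

Fix a node $i$ and a nonempty set $P\subseteq V\setminus\{i\}$, and form a second input by changing $w_i(P)$ to 1. Exactly two DAGs now have positive weight, and the empty DAG has probability $1/2$.

Run the algorithm on both inputs with the same random bits. The two runs agree unless the first one reads $w_i(P)$, so it must do so with probability at least $1/2$. Summing over $i$ and $P$, the expected number of weights read on the first input is at least $n(2^{n-1}-1)/2$. ∎

## 5 PRACTICE

Our results are asymptotic, and we have not implemented the sampler. The constants were chosen to keep the proofs short. The condition $n/2-L>s$ holds only for values of $n$ far beyond those for which the input can be stored, so we claim no practical speedup over the sampler of Harviainen and Koivisto (2024). The memory requirement is $O(2^nn\lambda)$ words.

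Two gaps remain. When $B=\Theta(n)$, a factor of $\log n$ separates Theorem 1 from Proposition 3. It comes from the $O(\log n)$ bits that each entry of a packed vector needs. Also, our sampling time is subexponential but not polynomial. We do not know whether polynomial sampling time is possible after nearly linear preprocessing.
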